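\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vqp}{v_{\rm QP}}
\newcommand{\vsdp}{v_{\rm SDP}}

\title{Optimal bicriteria approximation for mixed binary quadratically constrained norm minimization under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

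\begin{abstract}
Joint multicast beamforming and admission control asks for a shortest real or complex vector that satisfies $Q=\alpha M$ out of $M$ concave homogeneous quadratic constraints. We determine how many constraints a polynomial-time algorithm can guarantee when its squared norm may exceed the optimum by a fixed factor $\rho>1$. For fixed $\alpha$ and constraint matrices of unrestricted rank, semidefinite programming (SDP) relaxation with Gaussian randomization satisfies an expected fraction of at least $e^{-1/\rho}(\alpha\rho-1)_+/(\rho-1)$ in the complex case. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm improves this fraction by any constant. We obtain the exact fraction in the real case and for the model with two service levels as well. For matrices of rank at most $r$, a new iterated SDP procedure satisfies $(1-s)Q$ constraints with a factor that, under the same hypothesis, is asymptotically optimal as $\alpha\to0$ with $s$ fixed, uniformly in $r$. For complex rank-one matrices this factor is $(1+o(1))/(s\alpha\ln(1/\alpha))$.
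\end{abstract}

\noindent{\bf Key words.} mixed binary quadratic programming, semidefinite programming relaxation, admission control, hardness of approximation

\noindent{\bf AMS subject classifications.} 90C22, 90C20, 90C59, 68Q17

\section{Introduction}
Semidefinite programming (SDP) relaxation followed by Gaussian randomization is the standard method for the nonconvex quadratic programs of multicast beamforming. This paper asks whether any efficient method can do better when the transmitter must also select its users.

{\bf The minimization model.} Xu, Hong and Luo \cite{XHL} introduced the mixed binary quadratically constrained quadratic program
\begin{align}
\vqp=\min_{w\in\F^N,\,\beta}\quad&\|w\|^2\nonumber\\
{\rm s.t.}\quad& w^HH_iw\ge\epsilon+(1-\epsilon)\beta_i,\quad i=1,\dots,M,\label{P}\\
&\textstyle\sum_i\beta_i=Q,\quad\beta\in\{0,1\}^M.\nonumber
\end{align}
Here $\F$ is $\R$ or $\C$, $H_i\succeq0$, $1\le Q\le M$ and $0\le\epsilon<1$, and the problem is assumed feasible. The vector $w$ is a transmit beam of power $\|w\|^2$. The rank of $H_i$ is at most the number of antennas of user $i$. We say that $w$ \emph{serves} user $i$ if $w^HH_iw\ge1$. The case $\epsilon=0$ is admission control.

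For $\epsilon=0$, the SDP ratios proved in \cite{XHL} are $\cO(Q^2(M-Q+1))$ over $\R$ and $\cO(Q(M-Q+1))$ over $\C$. The experiments there keep $\alpha=Q/M$ fixed, and in that regime the bounds have order $M^3$ and $M^2$. A transmitter cannot pay a factor that grows with the number of users, but it can admit fewer of them. We therefore call $w$ a \emph{$(\rho,\gamma)$-solution} if
\[
\|w\|^2\le\rho\,\vqp\quad\text{and $w$ serves at least $\gamma M$ users.}
\]
Nothing is required for the other users. The question is which pairs $(\rho,\gamma)$ can be guaranteed in polynomial time.

{\bf Our Contributions.} Let $g$ be a standard Gaussian scalar in $\F$ and put $\Psi(t)=\Prob(|g|^2\ge t)$. Thus $\Psi(t)=e^{-t}$ over $\C$ and $\Psi(t)={\rm erfc}(\sqrt{t/2})$ over $\R$. Put $k=1$ over $\C$ and $k=1/2$ over $\R$. With $\kappa=\epsilon+(1-\epsilon)\alpha$, define for $\rho>1$
\begin{equation}\label{Gamma}
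\Gamma(\rho)=\begin{cases}
\Psi(1/\rho)\,\dfrac{(\rho\kappa-1)_+}{\rho-1},&\rho\epsilon<1,\\[2mm]
\alpha\Psi(1/\rho)+(1-\alpha)\Psi\big(1/(\rho\epsilon)\big),&\rho\epsilon\ge1.
\end{cases}
\end{equation}
The algorithmic statements below are unconditional. The impossibility statements assume the randomized Exponential Time Hypothesis (ETH).

i) For fixed rational $\alpha,\epsilon,\rho$ and matrices of unrestricted rank, $\Gamma(\rho)$ is the exact threshold. For each $\delta>0$, the relaxation of \cite{XHL} with a normalized Gaussian sample yields a $(\rho,\Gamma(\rho)-\delta)$-solution. No polynomial-time algorithm guarantees a $(\rho,\Gamma(\rho)+\delta)$-solution (Theorems \ref{thm:alg} and \ref{thm:hard}). For example, suppose that $\epsilon=0$ and a complex beam serves half of the users. With twice its power, no fixed positive fraction can be guaranteed. With four times its power, the threshold is $e^{-1/4}/3\approx0.26$.

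ii) Let $\epsilon=0$ and $\operatorname{rank}H_i\le r$, and fix $s\in(0,1)$. As $\alpha\to0$, uniformly in $r$, the least factor with which $(1-s)Q$ users can be served in polynomial time is $(1+o(1))\rho_0$, where
\begin{equation}\label{rho0}
\rho_0=\frac1{s\alpha x_r},\qquad\text{and $x_r>1$ solves}\quad kr\,(x_r-1-\ln x_r)=\ln(1/\alpha)
\end{equation}
(Theorems \ref{thm:algr} and \ref{thm:hardr}). For $r=o(\ln(1/\alpha))$ we have $\rho_0\sim kr/(s\alpha\ln(1/\alpha))$. This is below the gap of the SDP relaxation, and a new algorithm is needed to reach it. For $r/\ln(1/\alpha)\to\infty$ we have $\rho_0\sim1/(s\alpha)$.

iii) The largest number of single-antenna users that can be served within a power budget cannot be approximated within $M^{1-\zeta}$ for any $\zeta>0$. This holds even if the budget may be exceeded by any constant factor (Theorem \ref{thm:max}).

{\bf Related Literature.} For $Q=M$, Luo et al.\ \cite{LSTZ} found the order of the SDP ratio. For $Q=M$ and real rank-one matrices, Karnin et al.\ \cite{KLLSW} obtained a $(\rho,1-5/\sqrt\rho)$-solution and excluded a polynomial-time approximation scheme for the exact problem. Xie and Ahmed \cite{XA} gave bicriteria guarantees for chance-constrained covering problems by scaling a continuous relaxation. Matskani et al.\ \cite{MSLT} designed algorithms for the problem in iii). We know of no earlier exact bicriteria threshold for \eqref{P}.

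Our reductions start from the theorem of Harrow and Montanaro \cite{HM} on optimization over product states. Barak et al.\ \cite{BBHKSZ} transferred that theorem to the $2\to4$ norm using products of two Gaussian vectors. We use their vectors in iii), while i) and ii) require polynomials of higher degree. Central limit arguments for soundness appear in \cite{BRS}. The contrast between Gaussian projections and one planted projection underlies the statistical query bounds of \cite{DKS}. Related tail problems are hard under the Small-Set Expansion Hypothesis \cite{BBHKSZ,HL}, and Bhattiprolu \cite{Bha} recently proved hardness of subspace distortion.

{\bf Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and for the operator norm of a matrix, and $t_+=\max\{t,0\}$. Complex Gaussian vectors are circular, so $k|g|^2$ has the gamma law of shape $k$ and scale $1$. A \emph{flattening} of a tensor is a matrix obtained by splitting its indices into two nonempty groups. As in \cite{XHL}, our algorithms are described with exact SDP solutions and exact Gaussian samples. Our reductions output rational data.

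\section{Approximation bounds for the general model}
\subsection{The SDP relaxation and the randomization procedure}
The relaxation of \cite{XHL} is
\begin{equation}\label{SDP}
\vsdp=\min\Big\{\Tr X:\ \Tr[H_iX]\ge\epsilon+(1-\epsilon)\beta_i\ \ \forall i,\ \ \sum_i\beta_i=Q,\ \ \beta\in[0,1]^M,\ \ X\succeq0\Big\}.
\end{equation}
Clearly $0<\vsdp\le\vqp$. The procedure in Table \ref{tab:one} does not round $\beta$. It fixes the power and lets the sample decide which users are served.

\begin{table}[ht]
\centering
\caption{The randomization procedure for the general model}\label{tab:one}
\begin{tabular}{|l|}\hline
S0: Compute an optimal solution $(\bar\beta,\bar X)$ of \eqref{SDP}.\\
S1: Draw $\xi$ from $\cN_\F(0,\bar X)$.\\
S2: Return $w=\sqrt{\rho\Tr\bar X}\;\xi/\|\xi\|$.\\ \hline
\end{tabular}
\end{table}

\subsection{Analysis of the fraction served}
After the normalization in S2, being served is a condition on the sign of an indefinite Gaussian quadratic form. He et al.\ \cite{HLNZ} bounded such probabilities below by constants. We need the exact dependence on the traces. We use the classical method of moving weight between gamma variables, as in \cite{SB}, and begin by locating a mode.

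\begin{lemma}\label{lem:mode}
Let $W=\sum_l\theta_lG_l$ be a finite sum, where the $G_l$ are independent gamma variables of shapes $k_l$ and scale $1$. Suppose that all $\theta_l\ne0$, $\max_l\theta_l>0$ and $\sum_lk_l>2$. Then $W$ has a $C^1$ density $f$, and $f'(y)\ge0$ for $y\le\E W-\max_l\theta_l$.
\end{lemma}
\begin{proof}
The characteristic function $\prod_l(1-{\rm i}\theta_lt)^{-k_l}$ is $\cO(|t|^{-\sum k_l})$, so $f$ is $C^1$. Gamma laws are self-decomposable, and this property survives scaling, reflection and convolution. Self-decomposable laws are unimodal \cite{Yam}. So there is a point $m$ such that $f$ is nondecreasing to its left and nonincreasing to its right.

Let $f_l$ be the density of $W+\theta_lE$, with $E$ an independent standard exponential variable. Comparing Fourier transforms gives
\begin{equation}\label{ident}
yf(y)=\sum_lk_l\theta_lf_l(y),\qquad f=f_l+\theta_lf_l'.
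\end{equation}
Differentiating the first identity gives $f+yf'=\sum_lk_l(f-f_l)$. Put $p_l=1-f_l(m)/f(m)$. Since $f_l$ is an average of translates of $f$, we have $p_l\ge0$. At $y=m$ we obtain $\sum_lk_lp_l=1$ and
$\E W-m=\sum_lk_lp_l\theta_l\le\max_l\theta_l$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $g$ be a standard Gaussian vector over $\F$. Let $C,D\succeq0$ with $\Tr C\ge\Tr D$ and $\Tr C>0$. Then
\[
\Prob(g^HCg\ge g^HDg)\ge\Psi(\Tr D/\Tr C).
\]
Moreover, $\Prob(g^HCg\ge y)\ge\Psi(y/\Tr C)$ for $0\le y\le\Tr C$.
\end{lemma}
\begin{proof}
Let $\theta_l$ be the nonzero eigenvalues of $C-D$. Let the positive ones sum to $a$ and the negative ones to $-b$. If $b=0$, the probability is $1$. Otherwise $b\le\Tr D$ and $a-b=\Tr C-\Tr D\ge0$, so $b/a\le\Tr D/\Tr C$.

The probability is $p(\theta)=\Prob(Z\ge0)$, where $Z=\sum_l\theta_lG_l$ and the $G_l$ are independent of shape $k$. Let $\varphi$ be the characteristic function of $Z$. We differentiate the inversion formula $p=\frac12+\frac1\pi\int_0^\infty t^{-1}\operatorname{Im}\varphi(t)\,dt$. The differentiated integrand is absolutely integrable, locally uniformly in $\theta$, so
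\[
\frac{\partial p}{\partial\theta_l}=\frac k\pi\int_0^\infty\operatorname{Re}\frac{\varphi(t)}{1-{\rm i}\theta_lt}\,dt=k\,f_{Z+\theta_lE}(0),
\]
where $f_V$ denotes the density of $V$.

Let $\theta_1$ be the largest coefficient and $\theta_j$ another positive one. Put $W=Z+\theta_1E+\theta_jE'$, with $E,E'$ independent standard exponentials. Then $\E W-\theta_1\ge0$, so $f_W'(0)\ge0$ by Lemma \ref{lem:mode}. The second identity in \eqref{ident} holds whenever an independent exponential term is added, and it gives
\[
\frac{\partial p}{\partial\theta_1}-\frac{\partial p}{\partial\theta_j}=k(\theta_j-\theta_1)f_W'(0)\le0.
\]
Moving weight from $\theta_j$ to $\theta_1$ preserves $\E Z$ and keeps $\theta_1$ largest. Hence all positive coefficients can be merged without increasing $p$. It follows that $p\ge\E\Psi(Y/a)$ for a nonnegative variable $Y$ of mean $b$. The density of $|g_1|^2$ is decreasing, so $\Psi$ is convex, and Jensen's inequality gives $p\ge\Psi(b/a)$.

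For the last claim, take $D=(y/n)I_n$ on $n$ new coordinates and let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:alg}
For every feasible instance of \eqref{P} and every $\rho>1$, the vector in Table \ref{tab:one} has $\|w\|^2=\rho\vsdp$ and serves at least $\Gamma(\rho)M$ users in expectation. For $\delta\in(0,1)$, the best of $\lceil2/\delta\rceil$ samples is a $(\rho,\Gamma(\rho)-\delta)$-solution with probability at least $2/3$.
\end{theorem}
\begin{proof}
Put $t_i=\rho(\epsilon+(1-\epsilon)\bar\beta_i)$. These numbers lie in $[\rho\epsilon,\rho]$ and have average $\rho\kappa$. Write $\xi=\bar X^{1/2}g$. User $i$ is served exactly when $g^HCg\ge g^HDg$, where $C=\rho\bar X^{1/2}H_i\bar X^{1/2}$ and $D=\bar X/\Tr\bar X$. Since $\Tr C\ge t_i$ and $\Tr D=1$, this event has probability $p_i\ge\Psi(1/t_i)$ whenever $t_i\ge1$.

The derivative of $t\mapsto\Psi(1/t)$ is a positive multiple of $t^{-k-1}e^{-k/t}$, so this function is concave on $[1,\infty)$. If $\rho\epsilon\ge1$, we get
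\[
p_i\ge\bar\beta_i\Psi(1/\rho)+(1-\bar\beta_i)\Psi(1/(\rho\epsilon)).
\]
If $\rho\epsilon<1$, we use $p_i\ge\Psi(1/\rho)(t_i-1)/(\rho-1)$. This follows from concavity when $t_i\ge1$ and is trivial when $t_i<1$. Averaging over $i$ gives \eqref{Gamma}. Finally, a variable in $[0,1]$ with mean at least $\Gamma(\rho)$ is at least $\Gamma(\rho)-\delta$ with probability at least $\delta$.
\end{proof}

\section{Approximation bounds for matrices of bounded rank}
In this section $\epsilon=0$, $\operatorname{rank}H_i\le r$ and $\ell=\ln(1/\alpha)$. Asymptotic notation refers to $\alpha\to0$ and is uniform in $r$ and in the instance.

\subsection{An iterated SDP procedure}
If $N=1$ and all $H_i=1$, then $\vsdp=\alpha$, while serving even one user costs $1$. So no comparison with $\vsdp$ can give a factor below $1/\alpha$. To do better we use the upper tail of the Gaussian law, which serves some users whose mean gain is below $1$. This requires the norm of the sample to be concentrated, so the covariance must have no dominant eigenvalue. The procedure in Table \ref{tab:two} builds such a covariance. Treating a small dominant eigenspace separately is a familiar idea; see, e.g., \cite{ABS}. Here that space is so small that we can afford to transmit in all of its directions at once.

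\begin{table}[ht]
\centering
\caption{The iterated procedure, for an instance scaled so that $\vqp\le1$}\label{tab:two}
\begin{tabular}{|p{0.92\textwidth}|}\hline
S0: Put $T=\lceil\ell^2\rceil$, $\tau=(1-1/\ell)^{-2}$ and $V_1=\{0\}$. Throughout, $P_t$ is the orthogonal projector onto $V_t$, and $R_t=\{i:\Tr[H_iP_t]<\ell^{-2}\}$.\\[1mm]
S1: For $t=1,\dots,T$, let $X_t$ maximize $\sum_{i\in R_t}\min\{1,\Tr[H_iX]\}$ subject to $X\succeq0$, $P_tX=0$ and $\Tr X\le\tau$. Let $V_{t+1}$ be spanned by $V_t$ and the eigenvectors of $X_t$ with eigenvalues above $\tau/T$.\\[1mm]
S2: Put $\hat X=T^{-1}\sum_tX_t$ and $\Sigma=\rho\hat X+\ell^4P_{T+1}$.\\[1mm]
S3: Return a sample $w$ from $\cN_\F(0,\Sigma)$.\\ \hline
\end{tabular}
\end{table}

\subsection{Analysis of the approximation ratio}
\begin{lemma}\label{lem:flat}
Put $b_i=\min\{1,\Tr[H_i\hat X]\}$ for $i\in R_{T+1}$ and $b_i=1$ otherwise. If $\vqp\le1$ and $\ell>1$, then
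\[
\dim V_{T+1}\le T^2,\qquad\|\hat X\|\le2\tau/T,\qquad\textstyle\sum_ib_i\ge Q.
\]
\end{lemma}
\begin{proof}
Each round adds at most $T$ dimensions. The parts of $X_1,\dots,X_T$ with eigenvalues above $\tau/T$ have mutually orthogonal ranges, so their sum has norm at most $\tau$. Each remaining part has norm at most $\tau/T$. This proves the first two claims.

Let $w^*$ be optimal for \eqref{P} and put $y=(I-P_t)w^*$. If $w^*$ serves $i\in R_t$, then
$\|H_i^{1/2}y\|\ge1-(\Tr[H_iP_t])^{1/2}\ge1-1/\ell$.
The matrix $\tau yy^H$ is feasible in round $t$. Therefore
\[
M-|R_t|+\sum_{i\in R_t}\min\{1,\Tr[H_iX_t]\}\ge Q.
\]
Replacing $R_t$ by its subset $R_{T+1}$ does not decrease the left side. Now average over $t$ and use concavity.
\end{proof}

\begin{lemma}\label{lem:tail}
The root in \eqref{rho0} satisfies $x_r=\cO(\ell)$. Let $g_1,\dots,g_r$ be independent standard Gaussians in $\F$.

{\rm(a)} For $c>1$, $\Prob\big(r^{-1}\sum_a|g_a|^2\ge cx_r\big)\le\alpha^c$.

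{\rm(b)} For fixed $c\in(0,1)$, $\Prob(S\ge cx_r)\ge\alpha^{c+o(1)}$, uniformly over all convex combinations $S$ of the $|g_a|^2$.
\end{lemma}
\begin{proof}
Let $J(y)=y-1-\ln y$. On $[1,\infty)$ the ratio $J(y)/y$ is nondecreasing, and $J(y)\ge(y-1)^2/(2y)$. The latter inequality gives
\begin{equation}\label{Jinv}
y-1\le2J(y)+\sqrt{2J(y)},
\end{equation}
so $x_r=\cO(\ell)$. Part (a) is the Chernoff bound $e^{-krJ(cx_r)}\le e^{-c\ell}$.

For (b), suppose first that $r<\sqrt\ell$. Then $x_r\to\infty$ and $krx_r\sim\ell$. Some weight in $S$ is at least $1/r$, and $\ln\Psi(t)\sim-kt$ as $t\to\infty$. So the probability is at least $\Psi(crx_r)=\alpha^{c+o(1)}$.

Suppose now that $r\ge\sqrt\ell$. Put $y=\max\{1,cx_r\}$, so that $krJ(y)\le c\ell$. Change the variance of each $g_a$ to $y$. Under the new law, the event $S\ge y$ has probability at least $\Psi(1)>0.3$ by Lemma \ref{lem:gauss}. The log-likelihood ratio $k(1-1/y)\sum_a|g_a|^2-kr\ln y$ has mean $krJ(y)$ and standard deviation $\sqrt{kr}(y-1)$ under this law. By Chebyshev's inequality, the original probability is at least
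\[
0.05\exp\big(-c\ell-2\sqrt{kr}(y-1)\big).
\]
By \eqref{Jinv}, $\sqrt{kr}(y-1)\le2\ell/\sqrt{kr}+\sqrt{2\ell}=o(\ell)$.
\end{proof}

\begin{theorem}\label{thm:algr}
For all $s,\zeta\in(0,1)$ there are $\alpha_0>0$ and a randomized polynomial-time algorithm with the following property. On every feasible instance with $\epsilon=0$, $\alpha\le\alpha_0$ and ranks at most $r$, it finds a $((1+\zeta)\rho_0,(1-s)\alpha)$-solution with probability at least $2/3$.
\end{theorem}
\begin{proof}
Since $\zeta$ is arbitrary, it suffices to obtain the factor $(1+\zeta)^3\rho_0$. By \cite{XHL}, $\vsdp\le\vqp\le\cO(M^3)\vsdp$. We try $\cO(\zeta^{-1}\ln M)$ scalings and keep the shortest vector found that serves $(1-s)Q$ users. For one scaling we have $1/(1+\zeta)\le\vqp\le1$, and we analyze that one.

Run Table \ref{tab:two} with $\rho=(1+\zeta)\rho_0$. Since $\rho=\Omega(1/(\alpha\ell))$, Lemma \ref{lem:flat} gives $\Tr\Sigma\le(1+o(1))\rho$ and $\|\Sigma\|=\cO(\rho/\ell^2)$. Gaussian concentration of the norm yields
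\begin{equation}\label{conc}
\Prob\big(\|w\|^2>(1+\zeta)\rho\big)\le e^{-\Omega(\ell^2)}=o(\alpha).
\end{equation}

Fix $s'$ with $s/(1+\zeta)<s'<s$, and put $c=s/((1+\zeta)s')<1$. We claim that a user with $b_i\ge s'\alpha$ is served with probability at least $(1-o(1))b_i$. If $i\notin R_{T+1}$ or $b_i\ge\ell/\rho$, then $\Tr[H_i\Sigma]\ge\ell$. The probability is then at least $\Psi(1/\ell)=1-o(1)$ by Lemma \ref{lem:gauss}. Otherwise $b_i=\cO(\alpha\ell^2)$ and $\Tr[H_i\Sigma]\ge\rho s'\alpha=1/(cx_r)$. The variable $w^HH_iw/\Tr[H_i\Sigma]$ has the form in Lemma \ref{lem:tail}(b). So the probability is at least $\alpha^{c+o(1)}\ge b_i$, and the claim follows.

The users with $b_i<s'\alpha$ contribute at most $s'Q$ to $\sum_ib_i$. Let $Z$ be the number of users served, replaced by $0$ on the event in \eqref{conc}. Then $\E Z\ge(1-s'-o(1))Q$ and $Z\le M$. Hence $Z\ge(1-s)Q$ with probability $\Omega(\alpha)$. As $\alpha\ge1/M$, it suffices to draw $\cO(M)$ samples. Each scaling requires $\cO(\ln^2M)$ SDPs.
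\end{proof}

\section{Hardness of approximation}
ETH asserts that 3-SAT with $n$ clauses has no algorithm running in time $2^{o(n)}$ \cite{IPZ}. Randomized ETH asserts the same for bounded-error algorithms. The reductions for Theorems \ref{thm:hard} and \ref{thm:hardr} are deterministic. Those theorems therefore hold for deterministic algorithms under ETH, and for bounded-error algorithms under randomized ETH.

We construct instances of two kinds. In the first, some beam gives the users exactly the gains required by \eqref{P}, up to a small error. In the second, no beam does appreciably better than a Gaussian sample.

\subsection{The starting problem}
The following fact is due to Harrow and Montanaro \cite{HM}. It comes from applying their two-prover simulation and amplification to the protocol of \cite{ABDFS}, which gives $D=2^{\sqrt n\,{\rm polylog}\,n}$.

\begin{fact}\label{fact:HM}
Assume ETH and fix $\eta\in(0,1/2)$. For a Hermitian matrix $0\preceq\Lambda_0\preceq I$ on $\C^D\otimes\C^D$, let $h(\Lambda_0)$ be the maximum of $\langle a\otimes b,\Lambda_0(a\otimes b)\rangle$ over unit vectors $a,b$. No polynomial-time algorithm distinguishes $h(\Lambda_0)\ge1-\eta$ from $h(\Lambda_0)\le\eta$.
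\end{fact}

\begin{lemma}\label{lem:real}
Assume ETH and fix $\eta\in(0,1/2)$. Given a real symmetric $0\preceq\Lambda\preceq I$ on $\R^n\otimes\R^n$, no polynomial-time algorithm distinguishes the following cases.

{\rm(Y)} Some real unit vector $y$ has $\|\Lambda(y\otimes y)-y\otimes y\|\le\eta$.

{\rm(N)} All complex unit vectors $u,v$ have $\langle u\otimes v,\Lambda(u\otimes v)\rangle\le\eta^2$.
\end{lemma}
\begin{proof}
Use Fact \ref{fact:HM} with $\eta^2$. Identify $\mathcal K=(\C^D)^{\otimes4}$ with the $D^2\times D^2$ matrices. On $\mathcal K\otimes\mathcal K$, let $\Lambda_0$ act on the first factor of the first copy and the second factor of the second copy. The quadratic form of this operator at $u\otimes v$ is $\Tr[\Lambda_0(\sigma_u\otimes\sigma_v)]$. Here $\sigma_u,\sigma_v$ are partial traces of $uu^H,vv^H$, so they are positive semidefinite with trace $1$. The value is therefore at most $h(\Lambda_0)$. Equality holds when $u$ and $v$ both equal the Hermitian matrix $(a\otimes b)(a\otimes b)^H$, with $a,b$ optimal.

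The unitary map $Y\mapsto((1-{\rm i})Y+(1+{\rm i})Y^T)/2$ sends Hermitian matrices to real matrices. Change coordinates by this map in both copies, and let $\Lambda$ be the average of the resulting matrix and its complex conjugate. The averaging preserves the upper bound on product vectors and the values at real vectors. Finally, use $(I-\Lambda)^2\preceq I-\Lambda$.
\end{proof}

\begin{lemma}\label{lem:tensor}
Fix an integer $\Delta$ and let $\cE=(\R^n)^{\otimes\Delta}$. For $1\le d\le\Delta$ one can compute from $\Lambda$, in polynomial time, a real matrix $S_d$ on $\cE^{\otimes d}$ with $\|S_d\|\le1$ whose range consists of symmetric tensors, such that the following hold.

In case {\rm(Y)}, some unit $x\in\cE$ has $\|S_dx^{\otimes d}-x^{\otimes d}\|\le d^2\eta$ for all $d$.

In case {\rm(N)}, every flattening of $S_dw$ has operator norm at most $\eta\|w\|$, for every complex $w$.
\end{lemma}
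\begin{proof}
Label the copies of $\R^n$ in $\cE^{\otimes d}$ by pairs $(i,j)$ with $i\le d$ and $j\le\Delta$. For $i<j\le d$, let $\Lambda_{ij}$ act as $\Lambda$ on the copies $(i,j)$ and $(j,i)$. These contractions act on disjoint copies, so they commute. Let $\Pi_d$ be their product, with $\Pi_1=I$. Let $S_d$ be $\Pi_d$ followed by averaging over the permutations of the $d$ factors.

In case (Y), take $x=y^{\otimes\Delta}$ and use the triangle inequality.

In case (N), let $u\otimes v$ be a product of unit vectors across a split of the $d$ factors. Choose $i,j$ on opposite sides. Taking partial traces as above,
\[
\|\Pi_d(u\otimes v)\|^2\le\langle u\otimes v,\Lambda_{ij}(u\otimes v)\rangle\le\eta^2.
\]
Thus $|\langle u\otimes v,\Pi_dw\rangle|\le\eta\|w\|$. This holds for every split, so it survives the averaging.
\end{proof}

\subsection{Planting a prescribed distribution}
Let $z$ be a real standard Gaussian vector. For symmetric tensors $u$ of order $d$, let $I_d(u)$ be the polynomial in $z$ that is linear in $u$ and satisfies $I_d(h^{\otimes d})={\rm He}_d(h^Tz)$ for real unit $h$. Here ${\rm He}_d$ is the monic Hermite polynomial. Polynomials of different orders are orthogonal, and $\E[I_d(u)I_d(v)]=d!\,\langle u,v\rangle$ for real $u,v$. Every square-integrable function $F(z)$ is the sum of its Hermite components $F_d$, which have this form. We use the multivariate fourth moment theorem \cite{NuP,PT}; see also \cite[Theorems 5.2.7 and 6.2.3]{NoP}.

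\begin{fact}\label{fact:PT}
Fix orders $d_1,\dots,d_p\ge1$. Consider a sequence of vectors $(I_{d_1}(u_1),\dots,I_{d_p}(u_p))$ with real symmetric tensors $u_a$, in dimensions that may vary. Suppose that the covariance matrices converge, and that the Frobenius norm of $UU^T$ tends to $0$ for every flattening $U$ of every $u_a$. Then the vectors converge in law to the centered Gaussian vector with the limiting covariance.
\end{fact}

Call a law $\nu$ on $\F^r$ \emph{admissible} if $\E YY^H=I$ for $Y\sim\nu$, and $\nu$ is invariant under multiplication by scalars of modulus $1$. A beam will be free to distribute its power among the Hermite degrees. We therefore need to represent $\nu$ so that each degree separately is almost isotropic.

\begin{lemma}\label{lem:hermite}
Let $\nu$ be admissible and $\tau\in(0,1)$. There are a function $F:\R^m\to\F^r$ with $F(z)\sim\nu$, a finite set $\cD$ of positive integers, and positive weights $(q_d)_{d\in\cD}$ with sum $1$, such that
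\[
\E\Big\|F-\sum_{d\in\cD}F_d\Big\|^2\le\tau,\qquad\|\E F_dF_d^H-q_dI\|\le\tau q_d\quad(d\in\cD).
\]
If $\F=\C$, then also $\E F_dF_d^T=0$ for all $d$.
\end{lemma}
\begin{proof}
Realize $Y\sim\nu$ as a measurable function of Gaussian variables. Over $\C$, multiply it by $(z_1+{\rm i}z_2)/|z_1+{\rm i}z_2|$ with two new variables, and call the result $Y$ again. Using $p$ further variables, put
\[
F=Y\prod_{j=1}^p{\rm sign}(z'_j-1).
\]
By invariance, $F\sim\nu$. Over $\C$, rotating $(z_1,z_2)$ by an angle $\vartheta$ multiplies $F$, and hence each $F_d$, by $e^{{\rm i}\vartheta}$. So $\E F_dF_d^T=0$.

Let $\pi_d$ be the squared $L^2$ norm of the $d$th Hermite component of ${\rm sign}(z-1)$. Then $\pi$ is a probability distribution with $\pi_0,\pi_1>0$. Let $q$ be its $p$-fold convolution, and put $C_e=\E Y_eY_e^H\succeq0$, so that $\sum_eC_e=I$. Degrees add in products of functions of disjoint variables. Therefore $\E F_dF_d^H=\sum_eq_{d-e}C_e$, and
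\[
\sigma_p:=\sum_d\|\E F_dF_d^H-q_dI\|\le\sum_e\Tr[C_e]\sum_d|q_{d-e}-q_d|.
\]
The law $\pi$ is a mixture in which the uniform law on $\{0,1\}$ has positive weight. So $q$ is a mixture of translates of symmetric binomial laws, whose number of trials tends to infinity in probability as $p\to\infty$. Hence the inner sum tends to $0$ for each $e$. It is at most $2$, so $\sigma_p\to0$. Also $q_0=\pi_0^p\to0$.

The degrees with $\|\E F_dF_d^H-q_dI\|>\sqrt{\sigma_p}\,q_d$ have $q$-mass at most $\sqrt{\sigma_p}$. Among the other positive degrees with $q_d>0$, choose a finite set $\cD$ of mass $1-o(1)$. The omitted part of $F$ has second moment $r-\sum_{d\in\cD}\Tr\E F_dF_d^H=o(1)$. Take $p$ large and normalize $q$ on $\cD$.
\end{proof}

Below, $\dist$ is the L\'evy--Prokhorov distance between laws. It metrizes weak convergence, and for variables on a common space $\dist(V,V')\le(\E\|V-V'\|^2)^{1/3}$.

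\begin{lemma}\label{lem:plant}
Let $\nu$ be an admissible law on $\F^r$ and $\delta_1>0$. There are $\eta>0$ and a deterministic polynomial-time map from $\Lambda$ to matrices $A_1,\dots,A_{M_0}\in\F^{r\times N}$ such that, for a uniformly random index $j$, the following hold.

In case {\rm(Y)}, some unit vector $w$ has $\dist(A_jw,\nu)\le\delta_1$.

In case {\rm(N)}, for each $w$ with $\|w\|\le1$ there is $\sigma\in[0,1]$ with $\dist(A_jw,\cN_\F(0,\sigma^2I))\le\delta_1$.
\end{lemma}
\begin{proof}
\emph{Construction.} Apply Lemma \ref{lem:hermite} with a small $\tau$, and Lemma \ref{lem:tensor} with $\Delta=\max\cD$. Write the $a$th coordinate of $F_d/\sqrt{q_d}$ as $I_d(K_{d,a})$. The tensors $K_{d,a}$ do not depend on $\Lambda$. Let $\F^N$ be the direct sum of the spaces $\cE^{\otimes d}$, $d\in\cD$, with scalars in $\F$. For a real $m\times\dim\cE$ matrix $G$, define the linear map $A(G)$ by
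\[
(A(G)w)_a=\sum_{d\in\cD}I_d(K_{d,a}\otimes S_dw_d)(G).
\]
Here $K_{d,a}\otimes S_dw_d$ is a symmetric tensor of order $d$ over $\R^m\otimes\cE$. For standard Gaussian $G$, the covariance of $A(G)w$ is
\begin{equation}\label{cov}
C_w=\sum_{d\in\cD}\|S_dw_d\|^2\,\frac{\E F_dF_d^H}{q_d}.
\end{equation}
Over $\C$, the pseudo-covariance $\E[(A(G)w)(A(G)w)^T]$ is zero. If $\|w\|\le1$, then $\|C_w-\sigma^2I\|\le\tau$ with $\sigma^2=\sum_d\|S_dw_d\|^2\le1$.

\emph{A finite sample space.} Fix $L\ge2\Delta$. The vector of the first $L$ Gaussian moments is interior to the convex hull of the curve $(t,\dots,t^L)$. Otherwise some nonzero nonnegative polynomial would have Gaussian mean zero. This vector is rational, so it is a rational convex combination of finitely many rational points of the curve. Thus a rational function of a uniform variable on a finite set matches these $L$ moments.

Let $\tilde G$ have $L$-wise independent entries with this distribution. It can be realized on a uniform sample space of polynomial size. Indeed, factor the size of the finite set into primes. For each prime factor, evaluate a random polynomial of degree less than $L$ at distinct points of an extension field, and keep one coordinate of each value. Every polynomial of degree at most $L$ has the same mean at $\tilde G$ as at $G$. Let the $A_j$ list the values of $A(\tilde G)$ over this sample space.

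\emph{Case} (Y). Take $w_d=\sqrt{q_d}\,x^{\otimes d}$, so that $\|w\|=1$. The definition of $I_d$ gives $I_d(K\otimes x^{\otimes d})(G)=I_d(K)(Gx)$. The computation leading to \eqref{cov} then shows that
\[
\E\Big\|A(\tilde G)w-\sum_{d\in\cD}F_d(\tilde Gx)\Big\|^2\le2r\Delta^4\eta^2.
\]
The vector $\tilde Gx\in\R^m$ has standard Gaussian moments up to order $L$. By the method of moments, its law tends to $\cN(0,I_m)$ as $L\to\infty$, uniformly in $x$ and in $\dim\cE$. The fixed polynomial $\sum_{d\in\cD}F_d$ is within $\sqrt\tau$ of $F$ in $L^2$. So $\dist(A_jw,\nu)\le\delta_1/2$ if first $\tau$, and then $\eta$ and $1/L$, are small enough.

\emph{Case} (N). We claim that $\dist(A_jw,\cN_\F(0,C_w))\to0$ as $\eta\to0$ and $L\to\infty$, uniformly over instances and over $\|w\|\le1$. Suppose not, and take a sequence of counterexamples. For Gaussian $G$, form the vector of the real and imaginary parts of all the $I_d(K_{d,a}\otimes S_dw_d)$. Pass to a subsequence along which its covariance converges.

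A flattening of $K_{d,a}\otimes S_dw_d$ is a Kronecker product of flattenings. Its operator norm is at most $\eta\|K_{d,a}\|$, and its Frobenius norm is at most $\|K_{d,a}\|$. The same bounds hold for its real and imaginary parts, so Fact \ref{fact:PT} applies. Hence $A(G)w$ converges in law to $\cN_\F(0,\lim C_w)$. Gaussian polynomials of bounded degree and bounded $L^2$ norm have bounded moments of each order, by hypercontractivity. So all moments converge too. Each moment of $A(\tilde G)w$ eventually equals that of $A(G)w$, and the method of moments gives the same limit for $A(\tilde G)w$. This contradiction proves the claim.

For small $\tau$, the law $\cN_\F(0,C_w)$ is within $\delta_1/4$ of $\cN_\F(0,\sigma^2I)$. We thus get accuracy $\delta_1/2$ in this case as well.

Finally, replace the finitely many $K_{d,a}$ by nearby symmetric tensors with rational real and imaginary parts. This changes $A_jw$ arbitrarily little in mean square, uniformly in the dimension and in $\|w\|\le1$.
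\end{proof}

\subsection{The general model}
\begin{theorem}\label{thm:hard}
Assume ETH. Fix $\F$, rational numbers $\alpha\in(0,1]$, $\epsilon\in[0,1)$ and $\rho>1$, and $\delta>0$. No polynomial-time algorithm finds a $(\rho,\Gamma(\rho)+\delta)$-solution for every feasible instance of \eqref{P} with $Q=\alpha M$.
\end{theorem}
\begin{proof}
We first choose an admissible law $\nu$, positive semidefinite quadratic forms $\phi_1,\phi_2$, and a rational $\lambda\in[0,1]$. Let $\phi$ be $\phi_1$ with probability $\lambda$ and $\phi_2$ otherwise. Let $Y\sim\nu$ and let $g$ be standard Gaussian, both independent of $\phi$. We shall arrange that
\begin{equation}\label{design}
\phi(Y)\in\{\epsilon,1\},\qquad\Prob(\phi(Y)=1)=\alpha,\qquad\Prob(\rho\phi(g)\ge1)\le\Gamma(\rho)+\delta/2.
\end{equation}
Let $\omega_0,\omega_1,\dots$ be independent and uniform on the scalars of modulus $1$.

If $\rho\epsilon\ge1$, take $Y=\omega_0$, $\phi_1(y)=|y|^2$, $\phi_2(y)=\epsilon|y|^2$ and $\lambda=\alpha$. Then \eqref{design} is immediate.

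If $\rho\epsilon<1$, choose a rational $\beta\in(0,\alpha]$ such that $b=\epsilon+(1-\epsilon)\beta$ satisfies $\rho b<1$. Put
\[
\lambda=\frac{\alpha-\beta}{1-\beta}=\frac{\kappa-b}{1-b}.
\]
When $\rho\kappa<1$ we take $\beta=\alpha$, and otherwise we take $b$ just below $1/\rho$. In both cases we can ensure that $\lambda\Psi(1/\rho)\le\Gamma(\rho)+\delta/4$. Let $B$ be $1$ with probability $\beta$ and $\epsilon$ otherwise, independently of the $\omega_a$. Put
\[
Y=\big(\omega_0,\sqrt{B/b}\,\omega_1,\dots,\sqrt{B/b}\,\omega_r\big),\qquad\phi_1(y)=|y_0|^2,\qquad\phi_2(y)=\frac br\sum_{a=1}^r|y_a|^2.
\]
This law is admissible because $\E B=b$. We have $\phi_1(Y)=1$, $\phi_2(Y)=B$ and $\lambda+(1-\lambda)\beta=\alpha$. Since $\rho b<1$, the law of large numbers gives $\Prob(\rho\phi_2(g)\ge1)\le\delta/4$ for large $r$. This proves \eqref{design}.

Now fix a small rational $\theta>0$, and apply Lemma \ref{lem:plant} with $\delta_1$ small in terms of $\theta$. For each $j$, create a fixed number of users with \emph{gains} $\phi_1(A_jw)$ and $\phi_2(A_jw)$, in proportions $\lambda$ and $1-\lambda$. Choose this number so that $Q=\alpha M$ is an integer. Give each user $i$ a new coordinate $u_i$. The variable of \eqref{P} is $(w,u)$, and the $i$th quadratic form is the gain of user $i$ plus $\theta M|u_i|^2$.

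In case (Y), take the unit vector $w$ of Lemma \ref{lem:plant}. As $\delta_1\to0$, the empirical law of the gains tends to that of $\phi(Y)$, uniformly over instances. Assign level $1$ to the $Q$ largest gains and level $\epsilon$ to the rest. Let $e_i\in[0,1]$ be the amount by which user $i$ falls short of its level. For small $\delta_1$ we have $\sum_ie_i\le\theta^2M$. Setting $|u_i|^2=e_i/(\theta M)$ satisfies all the constraints of \eqref{P}. Hence $\vqp\le1+\theta$.

In case (N), suppose that $\|w\|^2+\|u\|^2\le\rho(1+\theta)$. The term $\theta M|u_i|^2$ exceeds $\sqrt\theta$ for at most $\rho(1+\theta)\sqrt\theta\,M$ users. Any other served user has gain at least $1-\sqrt\theta$. Apply Lemma \ref{lem:plant} to $w/\sqrt{\rho(1+\theta)}$. The upper tails of $\phi(\sigma g)$ are largest at $\sigma=1$, so the fraction served is at most
\[
\rho(1+\theta)\sqrt\theta+\Prob\big(\rho(1+\theta)\phi(g)\ge1-\sqrt\theta\big)+o(1)\qquad(\delta_1\to0).
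\]
By \eqref{design}, this is below $\Gamma(\rho)+3\delta/4$ when $\theta$, and then $\delta_1$, is small.

In case (Y), an algorithm as in the statement returns a vector of squared norm at most $\rho(1+\theta)$ that serves $(\Gamma(\rho)+\delta)M$ users. In case (N) no such vector exists. Checking the output would therefore distinguish the cases, contrary to Lemma \ref{lem:real}.
\end{proof}

{\bf Remark.} For $\epsilon>0$, the same sample is also optimal for the lower service level. A user reaches level $\epsilon$ under $w$ exactly when it is served by $w/\sqrt\epsilon$. So Theorems \ref{thm:alg} and \ref{thm:hard} show that $\Gamma(\rho/\epsilon)$ is the threshold for the fraction of users at that level.

\subsection{Matrices of bounded rank}
\begin{theorem}\label{thm:hardr}
Assume ETH. For all $s,\zeta\in(0,1)$ there is $\alpha_0>0$ such that the following holds for each rational $\alpha\in(0,\alpha_0]$ and each integer $r\ge1$. No polynomial-time algorithm finds a $((1-\zeta)\rho_0,(1-s)\alpha)$-solution for every feasible instance with $\epsilon=0$, $Q=\alpha M$ and ranks at most $r$.
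\end{theorem}
\begin{proof}
Choose rational $s_1,s_2,c,\theta$, depending only on $s$ and $\zeta$, with
\[
s<s_1<s_2<1,\qquad c>1,\qquad\theta>0,\qquad c(1+\theta)^3(1-\zeta)s_2\le s.
\]
Put $\lambda=(1-s_1)\alpha$ and $\beta=s_2\alpha$. Choose $\alpha_0$ so that $\alpha\le\alpha_0$ implies
\begin{equation}\label{small}
\lambda+(1-\lambda)\beta>\alpha,\qquad\lambda+\alpha^c<(1-s)\alpha.
\end{equation}
Let $B$ be a Bernoulli variable of mean $\beta$, independent of the $\omega_a$. Apply Lemma \ref{lem:plant} to the law of $\sqrt{B/\beta}\,(\omega_1,\dots,\omega_r)$. Add a single new coordinate $u$. Give a fraction $\lambda$ of the users the form $|u|^2/\theta$. Divide the others equally among the forms $(1+\theta)(\beta/r)\|A_jw\|^2$, replicating users so that all counts are integers. All ranks are at most $r$.

In case (Y), the vector $(w,\sqrt\theta)$ serves a fraction at least $\lambda+(1-\lambda)\beta-o(1)$ as $\delta_1\to0$. By \eqref{small}, $\vqp\le1+\theta$ for small $\delta_1$.

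In case (N), consider any vector of squared norm at most $(1+\theta)^2(1-\zeta)\rho_0$. Our choices give $(1+\theta)^3(1-\zeta)\rho_0\beta\le1/(cx_r)$. By Lemmas \ref{lem:plant} and \ref{lem:tail}(a), the fraction served is at most
\[
\lambda+\Prob\Big(r^{-1}\sum_a|g_a|^2\ge cx_r\Big)+o(1)\le\lambda+\alpha^c+o(1).
\]
For small $\delta_1$ this is less than $(1-s)\alpha$. As before, the output of the algorithm would distinguish the cases.
\end{proof}

\subsection{Maximizing the number of served users}
Given $h_1,\dots,h_M\in\F^N$, let $Q^*$ be the largest number of inequalities $|h_i^Hw|^2\ge1$ that hold for one unit vector $w$.

\begin{theorem}\label{thm:max}
Assume randomized ETH, and fix $\zeta\in(0,1)$ and $\rho\ge1$. No bounded-error polynomial-time algorithm finds, for every input, a vector with $\|w\|^2\le\rho$ that serves at least $Q^*/M^{1-\zeta}$ users.
\end{theorem}
\begin{proof}
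Put $p=\lceil6/\zeta\rceil$ and $\mu=8(p+1)$. Use Lemma \ref{lem:real} with $\mu^2\eta^2\rho\le1/2$; we may assume that $n$ is large. Let $N=n^2$, $t=\ln N$ and $M=N^p$. Following \cite{BBHKSZ}, take $h_i=(2/t)\Lambda(g_i\otimes g_i')$, with independent real standard Gaussian vectors $g_i,g_i'$. Then $h_i^Tw=(2/t)g_i^TWg_i'$, where $W$ is $\Lambda w$ viewed as an $n\times n$ matrix. For real $W$ with singular values $\sigma_a$, the form $g^TWg'$ has the law of $\sum_a\sigma_az_az_a'$, with independent standard Gaussians $z_a,z_a'$.

In case (Y), the choice $w=y\otimes y$ gives $\sigma_1\ge1/2$. The other terms are symmetric and independent of the first. Hence
\[
\Prob(h_i^Tw\ge2)\ge\tfrac12\Prob(z_1\ge\sqrt{2t})^2\ge N^{-3}.
\]
With probability $1-o(1)$, at least $N^{p-3}/2$ indices have $h_i^Tw\ge2$.

In case (N), fix $w$ with $\|w\|^2\le\rho$. The real and imaginary parts of $W$ have $\max_a\sigma_a\le\eta\sqrt\rho$ and $\sum_a\sigma_a^2\le\rho$. For each part, the moment generating function at $\pm\mu$ is $\prod_a(1-\mu^2\sigma_a^2)^{-1/2}\le e^{\mu^2\rho}$. So, for large $N$,
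\[
\Prob(|h_i^Tw|\ge1/2)\le4e^{\mu^2\rho}N^{-\mu/8}\le1/M.
\]
The probability that this event occurs for at least $N^2$ indices is at most $1/(N^2)!$. With probability $1-o(1)$, all $\|h_i\|\le N$. The ball $\|w\|^2\le\rho$ has a net of mesh $1/(4N)$ with $e^{\cO(N\ln N)}$ points. By a union bound, with probability $1-o(1)$ every $w$ in the ball has $|h_i^Tw|\ge3/4$ for fewer than $N^2$ indices.

Round the $h_i$ to rational vectors, with error at most $1/(4\sqrt\rho)$. In case (Y) we get $Q^*/M^{1-\zeta}\ge N^{p\zeta-3}/2\ge N^2$. In case (N), every vector in the ball serves fewer than $N^2$ users. The algorithm would distinguish the cases.
\end{proof}

\section{Conclusion and Discussion}
Under randomized ETH, the relaxation of Xu, Hong and Luo is optimal for bicriteria approximation of \eqref{P} when $Q/M$ is fixed and the ranks are unrestricted. No stronger polynomial-time relaxation and no other rounding rule raises the worst-case fraction served by a constant. When $Q/M$ is small and the users have few antennas, the iterated procedure gains the factor $x_r$ in power, and asymptotically no more can be gained. That gain disappears once the number of receive antennas is much larger than $\ln(M/Q)$.

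Three questions remain open. ETH enters only through Fact \ref{fact:HM}, and we do not know whether ${\rm P}\ne{\rm NP}$ suffices. For rank-one matrices our threshold is asymptotic in $Q/M$, and the exact curve at a fixed value of $Q/M$ is not determined here. Finally, we have not treated the maximization model of \cite{XHL}, for which the same question can be asked.

\begin{thebibliography}{99}\small
\bibitem{ABDFS} S. Aaronson, S. Beigi, A. Drucker, B. Fefferman and P. Shor, \emph{The power of unentanglement}, Theory Comput., 5 (2009), pp.~1--42.
\bibitem{ABS} S. Arora, B. Barak and D. Steurer, \emph{Subexponential algorithms for unique games and related problems}, J. ACM, 62 (2015), article 42.
\bibitem{BBHKSZ} B. Barak, F. Brand\~ao, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, \emph{Hypercontractivity, sum-of-squares proofs, and their applications}, in Proc. STOC, 2012.
\bibitem{Bha} V. Bhattiprolu, \emph{Inapproximability of $\ell_1\to\ell_2$ subspace distortion}, arXiv:2611.22531, 2026.
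\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket, \emph{Tight hardness of the non-commutative Grothendieck problem}, Theory Comput., 13 (2017).
\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart, \emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, in Proc. FOCS, 2017.
\bibitem{HM} A. Harrow and A. Montanaro, \emph{Testing product states, quantum Merlin--Arthur games and tensor optimization}, J. ACM, 60 (2013); arXiv:1001.0017.
\bibitem{HLNZ} S. He, Z.-Q. Luo, J. Nie and S. Zhang, \emph{Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization}, SIAM J. Optim., 19 (2008), pp.~503--523.
\bibitem{HL} S. Hopkins and J. Li, \emph{How hard is robust mean estimation?}, in Proc. COLT, 2019; arXiv:1903.07870.
\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, \emph{Which problems have strongly exponential complexity?}, J. Comput. System Sci., 63 (2001), pp.~512--530.
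\bibitem{KLLSW} Z. Karnin, E. Liberty, S. Lovett, R. Schwartz and O. Weinstein, \emph{On the furthest hyperplane problem and maximal margin clustering}, arXiv:1107.1358, 2011.
\bibitem{LSTZ} Z.-Q. Luo, N. Sidiropoulos, P. Tseng and S. Zhang, \emph{Approximation bounds for quadratic optimization with homogeneous quadratic constraints}, SIAM J. Optim., 18 (2007), pp.~1--28.
\bibitem{MSLT} E. Matskani, N. Sidiropoulos, Z.-Q. Luo and L. Tassiulas, \emph{Efficient batch and adaptive approximation algorithms for joint multicast beamforming and admission control}, IEEE Trans. Signal Process., 57 (2009), pp.~4882--4894.
\bibitem{NoP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.
\bibitem{NuP} D. Nualart and G. Peccati, \emph{Central limit theorems for sequences of multiple stochastic integrals}, Ann. Probab., 33 (2005), pp.~177--193.
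\bibitem{PT} G. Peccati and C. Tudor, \emph{Gaussian limits for vector-valued multiple stochastic integrals}, in S\'eminaire de Probabilit\'es XXXVIII, Springer, 2005, pp.~247--262.
\bibitem{SB} G. Sz\'ekely and N. Bakirov, \emph{Extremal probabilities for Gaussian quadratic forms}, Probab. Theory Related Fields, 126 (2003), pp.~184--202.
\bibitem{XA} W. Xie and S. Ahmed, \emph{Bicriteria approximation of chance-constrained covering problems}, Oper. Res., 68 (2020), pp.~516--533.
\bibitem{XHL} Z. Xu, M. Hong and Z.-Q. Luo, \emph{Semidefinite approximation for mixed binary quadratically constrained quadratic programs}, SIAM J. Optim., 24 (2014); arXiv:1302.4527.
\bibitem{Yam} M. Yamazato, \emph{Unimodality of infinitely divisible distribution functions of class $L$}, Ann. Probab., 6 (1978), pp.~523--531.
\end{thebibliography}

\end{document}
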